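# The Smoothed Value of Stochastic Modeling in Two-Stage Network Programs with Cost Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of stochastic modeling (*VSM*) of Delage, Arroyo and Ye is the largest regret that the solution of the mean value problem can suffer under a distribution that agrees with the known moments. We ask how large it is for a typical vector of means. Suppose that the covariance matrix of the $d$ uncertain costs is at most $\sigma^2\mathbf I$, and that their means are drawn independently from densities bounded by $\phi$, with $\phi\sigma\le 1/2$. We show that if the mean value problem is a minimum-cost flow problem whose uncertain arcs have unit capacity, then the expected *VSM* is $O(\phi\sigma^2d\log^3(1/\phi\sigma))$, whatever the network. This is tight up to the square of the logarithm. If only the recourse problem has this form and there are $q$ first-stage decisions, the bound grows by $O(\sigma\sqrt{d\log q})$. Without network structure, the *VSM* of a linear program can remain of order $\sigma d$ with probability tending to one as $d$ grows. The proof rests on a determinantal isolation inequality for near-optimal flows. We apply the result to two classes of fleet mix problems.

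## 1 Introduction

A planner who knows the expected costs of an operation, and roughly how far the actual costs may stray from them, must decide whether a full stochastic model is worth building. The alternative is to solve the mean value problem (MVP), in which each cost is fixed at its expectation. Delage, Arroyo and Ye [9] made this choice quantitative through the value of stochastic modeling (*VSM*), which is the largest value of the stochastic solution [6] over all distributions compatible with the planner's information. They conjectured that modeling is often not worth the effort, and supported this with numerical bounds on three airline instances. They also showed that the *VSM* is NP-hard to evaluate.

In this paper, we ask how often the conjecture is right. Suppose that $d$ uncertain costs multiply variables in $[0,1]$ and have covariance matrix at most $\sigma^2\mathbf I$. The *VSM* is then at most $\sigma d/2$, and this order can be reached when the mean costs are tied. Ties look accidental, so we follow the approach of smoothed analysis [18]. The program is arbitrary, but the means are drawn independently from densities bounded by $\phi$. The planner sees the means and solves the MVP. The distribution that makes this decision most regrettable is chosen last. The number $\phi\sigma$ compares the error of the forecasts with their spread, and the question is whether the *VSM* falls below $\sigma d$ by a factor of about $\phi\sigma$.

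The answer depends on the structure of the program. For general linear programs it is negative: we exhibit one whose *VSM* is at least $\sigma d/8$ with high probability. When the MVP is a minimum-cost flow problem with unit capacities on its uncertain arcs, it is positive up to logarithms. For $\phi\sigma\le1/2$, the largest expected *VSM* of such a program lies between constant multiples of

$$\phi\sigma^2d\,\log\frac1{\phi\sigma}\qquad\text{and}\qquad\phi\sigma^2d\,\log^3\frac1{\phi\sigma}.$$

The constants depend neither on $d$ nor on the network.

Our upper bound also controls the worst-case expected value of perfect information. It is therefore related to moment bounds on the expected optimal value of a linear or binary program [5, 14], which are obtained instance by instance from conic programs. Recently, Aldridge [2] expressed the value of perfect information under a given distribution as an integrated covariance. The distribution-free bound in that work is linear in $\sigma$. To our knowledge, no bound that is nearly quadratic in $\sigma$ and linear in $d$ was known for general networks when the distribution is chosen after the means.

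The closest work in technique concerns the isolation lemma [13] and its smoothed versions. These bound the cost difference between the best solution and its nearest competitors in binary programs [4, 15] and in flow problems [7, 11]. Stability under small perturbations is studied by Friedlander [10] for $0/1$ polytopes and by Chatterjee and Ray [8] for several random models. We borrow the conditioning step of the isolation arguments. Our regime is different, however, because $\phi\sigma$ stays fixed as $d$ grows, so that a positive fraction of the optimal solution may change. Moreover, no estimate valid for all binary programs can yield our bound, since the bound fails for some of them. What we prove instead is a bound on every principal minor of the second-moment matrix of a random near-optimal flow.

Section 2 sets up the model. Section 3 states the main theorem and gives the lower bounds. Section 4 proves the theorem, with two lemmas deferred to the appendices. Section 5 treats fleet mix problems, and Section 6 lists what remains open.

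## 2 Stochastic Programming with Perturbed Mean Costs

We consider the two-stage program

$$\underset{x\in\mathcal X}{\text{minimize}}\quad c_1^{\mathsf T}x+\mathbb E_F[h(x,\xi)],\qquad h(x,\xi):=\min_{y\in\mathcal Y(x)}\ c_2^{\mathsf T}y+\xi^{\mathsf T}C_2y,$$

where $\xi\in\mathbb R^d$ has distribution $F$ and $c_2$ collects the recourse costs that are known. The sets $\mathcal X$ and $\mathcal Y(x)$ are nonempty and are described by linear and integrality constraints, with all variables bounded. The MVP minimizes $c_1^{\mathsf T}x+h(x,\mu)$, where $\mu$ is the mean of $\xi$. The planner knows only that $F$ belongs to

$$\mathcal D(\mu,\sigma):=\left\{F\ \middle|\ \mathbb E_F[\xi]=\mu,\ \ \mathbb E_F[(\xi-\mu)(\xi-\mu)^{\mathsf T}]\preceq\sigma^2\mathbf I\right\},$$

where $\sigma>0$. Following [9], we set

$$\mathrm{VSM}(\mu):=\sup_{x_1}\ \sup_{x_2\in\mathcal X}\ \sup_{F\in\mathcal D(\mu,\sigma)}\ c_1^{\mathsf T}(x_1-x_2)+\mathbb E_F[h(x_1,\xi)-h(x_2,\xi)],$$

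where $x_1$ ranges over the MVP solutions. Further information about $F$, such as its support, can only reduce this quantity.

For a concave function $f:\mathbb R^d\to\mathbb R$, define the worst-case Jensen gap

$$G_f(\mu):=f(\mu)-\inf_{F\in\mathcal D(\mu,\sigma)}\mathbb E_F[f(\xi)].$$

The next lemma is a form of the wait-and-see relaxation used in [9].

**Lemma 2.1.** *Let $\mathcal X$ be the union of nonempty sets $\mathcal X_1,\dots,\mathcal X_q$, and let*

$$f_t(\xi):=\inf_{x\in\mathcal X_t}\ c_1^{\mathsf T}x+h(x,\xi).\tag{1}$$

*Then $\mathrm{VSM}(\mu)\le\max_tG_{f_t}(\mu)$. In particular, if $C_2y\in[0,1]^d$ for every feasible $y$, then $\mathrm{VSM}(\mu)\le\sigma d/2$.*

**Proof:** Let $x_2\in\mathcal X_t$. Concavity of $h(x_1,\cdot)$ and optimality of $x_1$ give

$$c_1^{\mathsf T}x_1+\mathbb E_F[h(x_1,\xi)]\le c_1^{\mathsf T}x_1+h(x_1,\mu)\le f_t(\mu),$$

while $c_1^{\mathsf T}x_2+\mathbb E_F[h(x_2,\xi)]\ge\mathbb E_F[f_t(\xi)]$. For the second claim, take $q=1$ and let $y(\xi)$ be the recourse part of a solution attaining $f_1(\xi)$. Then

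$$f_1(\mu)-\mathbb E_F[f_1(\xi)]\le\mathbb E_F\big[(\mu-\xi)^{\mathsf T}(C_2y(\xi)-\tfrac12\mathbf 1)\big]\le\tfrac12\mathbb E_F\|\xi-\mu\|_1\le\sigma d/2.\qquad\square$$

We now make precise what a typical mean is.

**Assumption 2.2.** *The coordinates of $\mu$ are independent, and each has a density bounded by $\phi$.*

For example, one may start from any vector and add independent errors that are uniform on intervals of length $1/\phi$. Probabilities and expectations without a subscript refer to the draw of $\mu$, unless other random objects are specified.

## 3 The Typical Value of Stochastic Modeling

### 3.1 The Case of General Linear Recourse

We first show that perturbing the means need not improve on Lemma 2.1 by more than a constant factor.

**Proposition 3.1.** *Let $d$ be a power of two, and let the $\mu_i$ be independent and uniform on $[-1/(2\phi),1/(2\phi)]$. There is a two-stage linear program, with $C_2y\in[0,1]^d$ for every feasible $y$, such that*

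$$\mathbb P\big(\mathrm{VSM}(\mu)\ge\sigma d/8\big)\ge1-4d\,e^{-(\phi\sigma)^2d/32}.$$

**Proof:** Let $s_1,\dots,s_{2d}$ be the rows of a $d\times d$ Hadamard matrix and their negatives. Put $a_j:=(\mathbf 1+s_j)/2\in\{0,1\}^d$. Take

$$\mathcal X=[0,1],\qquad c_1=\sigma d/4,\qquad c_2=0,\qquad C_2=\mathbf I,\qquad\mathcal Y(x)=x\cdot\operatorname{conv}\{a_1,\dots,a_{2d}\}.$$

By Hoeffding's inequality, with at least the stated probability we have $|\mu^{\mathsf T}a_j|\le\sigma d/8$ for all $j$. In that event the only MVP solution is $x=0$, which costs nothing.

Now let $\xi=\mu-\sigma s_j$ with $j$ uniform. This vector has mean $\mu$ and covariance matrix $\sigma^2\mathbf I$. The average of $s_j^{\mathsf T}a_j$ is $d/2$. Choosing $x=1$ and responding with $y=a_j$ therefore has expected cost at most $\sigma d/4+\sigma d/8-\sigma d/2=-\sigma d/8$. □

This program has only $2d$ extreme recourse actions, and they are far apart. Random means separate their costs by about $\sqrt d/\phi$, which is negligible next to $\sigma d$ when $d$ is large.

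### 3.2 The Case of Network Programs

Flows that overlap can be cut and recombined into many other flows. This is the property that will rule out the behavior above.

**Definition 3.2.** *Consider a feasible minimum-cost flow problem with integer supplies and finite integer capacities. Suppose that $d$ of its arcs, called uncertain, have capacity one and costs $\xi_1,\dots,\xi_d$, and that all other arcs have fixed costs. Its optimal value, plus any constant, is called a network function of $\xi$.*

*A two-stage program is a network program of order $q$ if $\mathcal X$ is a union of $q$ sets for which the functions (1) are network functions.*

If the whole MVP is such a flow problem, the order is one. If $\mathcal X$ is finite and each recourse problem is such a flow problem, one can take $q=|\mathcal X|$, whatever the first-stage constraints are. An uncertain arc can be closed by placing an arc of capacity zero in series with it.

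**Theorem 3.3.** *Let Assumption 2.2 hold with $\phi\sigma\le1/2$, and put $m:=\lceil\log_2(1/(\phi\sigma))\rceil$. For any network functions $f_1,\dots,f_q$,*

$$\mathbb E\Big[\max_tG_{f_t}(\mu)\Big]\le10^6\,m^3\,\phi\sigma^2d+5\sigma\sqrt{d\ln q}.$$

*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\max_tG_{f_t}(\mu)\le10^6\,m^3\,\phi\sigma^2d+5\sigma\sqrt{d\ln(2mq/\delta)}.$$

*The same bounds hold for $\mathrm{VSM}(\mu)$ in every network program of order $q$.*

We have not optimized the constants, and the theorem should be read as a statement about rates. The term involving $q$ is dominated by the first term as soon as $\ln q\le(\phi\sigma)^2d$. With $q=1$, the theorem also bounds the error of Jensen's estimate for the expected cost of an assignment, or the expected duration of a project network, uniformly over $\mathcal D(\mu,\sigma)$.

The dependence on $\phi\sigma^2d$ cannot be improved, and at least one logarithm is needed.

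**Proposition 3.4.** *Let the $\mu_i$ be independent and uniform on $[0,1/\phi]$. For every $d$ and $\sigma$, there is a network program of order one with*

$$\mathbb E[\mathrm{VSM}(\mu)]\ge\frac18\,\phi\sigma^2d\,\ln\Big(1+\frac1{\phi\sigma}\Big).$$

**Proof:** Put $p:=\frac18\phi\sigma^2\ln(1+1/(\phi\sigma))$. The first stage chooses $x\in\{0,1\}^d$ at cost $p\mathbf 1^{\mathsf T}x$. The second stage minimizes $\xi^{\mathsf T}y$ over $0\le y\le x$. The function (1) for $\mathcal X_1=\mathcal X$ is $\sum_i\min(0,p+\xi_i)$, which is the network function of $d$ disjoint two-arc cycles. The only MVP solution is $x=0$.

We use Scarf's two-point distribution [16]. Let the $\xi_i$ be independent, with means $\mu_i$ and values $\pm\rho_i$, where $\rho_i:=\sqrt{\mu_i^2+\sigma^2}$. Each has variance $\sigma^2$, and

$$\mathbb E_F[\max(0,-\xi_i)]=\frac{\rho_i-\mu_i}2=\frac{\sigma^2}{2(\rho_i+\mu_i)}\ge\frac{\sigma^2}{4(\mu_i+\sigma)}.$$

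The last expression has average $2p$ over $\mu_i$. Comparison with $x=\mathbf 1$ gives $\mathbb E[\mathrm{VSM}(\mu)]\ge pd$. □

**Remark 3.1.** *The covariance bound in Theorem 3.3 cannot be weakened to a bound on the variances. Repeat the proof of Proposition 3.1 with only the two sign vectors $\pm\mathbf 1$. The resulting program has order one, since its network is a single cycle. Each cost has variance $\sigma^2$, yet the regret is at least $\sigma d/8$ with probability tending to one as $d$ grows.*

## 4 Upper Bounding the *VSM* of a Network Program

### 4.1 Reduction to Near-Optimal Flows

Fix a network function $f$ and a vector $\mu$, and let $y^*$ be an optimal integer flow for the costs $\mu$. Under Assumption 2.2, all optimal flows almost surely agree on the uncertain arcs.

For a feasible integer flow $y$, let $v(y)\in\{-1,0,1\}^d$ be the restriction of $y-y^*$ to the uncertain arcs. Let $\ell(y)\ge0$ be the amount by which its cost under $\mu$ exceeds that of $y^*$. For a distribution $\nu$ on the feasible integer flows, put

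$$V(\nu):=\mathbb E_\nu[v(y)v(y)^{\mathsf T}],\qquad\ell(\nu):=\mathbb E_\nu[\ell(y)].$$

Note that $\operatorname{trace}V(\nu)\le d$.

**Lemma 4.1.** *We have $G_f(\mu)\le\max_\nu\big\{\sigma\operatorname{trace}\big(V(\nu)^{1/2}\big)-\ell(\nu)\big\}$.*

**Proof:** Given $F\in\mathcal D(\mu,\sigma)$, let $y$ be an optimal integer flow for the costs $\xi$, with ties broken in a fixed order. Let $\nu$ be its distribution. Since $\zeta:=\xi-\mu$ has mean zero,

$$f(\mu)-\mathbb E_F[f(\xi)]=-\mathbb E_F[\zeta^{\mathsf T}v(y)]-\ell(\nu).$$

Expand $\zeta^{\mathsf T}v(y)$ in an orthonormal eigenbasis $u_1,\dots,u_d$ of $V(\nu)$, with eigenvalues $\lambda_i$. By Cauchy–Schwarz, $|\mathbb E_F[(u_i^{\mathsf T}\zeta)(u_i^{\mathsf T}v(y))]|\le\sigma\sqrt{\lambda_i}$. Summing over $i$ gives the claim. □

A large gap thus requires near-optimal flows that spread out in many directions.

### 4.2 A Determinantal Isolation Inequality

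Write $V_J(\nu)$ for the principal submatrix of $V(\nu)$ indexed by $J$, and put

$$\kappa(\beta):=\frac\phi\beta\Big(1+\max\Big\{0,\ln\frac\beta\phi\Big\}\Big).$$

**Proposition 4.2.** *Under Assumption 2.2, for every network function, every set $J$ of uncertain arcs and every $\beta>0$,*

$$\mathbb E\Big[\max_\nu\ e^{-\beta\ell(\nu)}\det V_J(\nu)\Big]\le\big(2^{13}\kappa(\beta)\big)^{|J|}.$$

For $|J|=1$ this is an integrated form of the usual isolation estimate. For larger $J$, it is essential that the constant grows only exponentially in $|J|$.

The proof uses two lemmas, established in Appendices A and B. We call a nonnegative $k\times k$ matrix a *plan with margin $z$* if its row sums and its column sums both equal $z\in\mathbb R^k$. The first lemma says that recombining flows fills a set of large volume.

**Lemma 4.3.** *Let $\Pi$ be a random $0/1$ plan whose margin $z$ lies in $\{0,1\}^k$. Let $M:=\mathbb E[\Pi]$, and let $Z(M)$ be the set of margins of plans $W$ with $W\le M$ entrywise. Then*

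$$\det\mathbb E[zz^{\mathsf T}]\le256^k\operatorname{vol}Z(M).$$

The second lemma says that random costs rarely leave a large volume of cheap margins. Given $\gamma\in(\mathbb R\cup\{+\infty\})^{k\times k}$, and with the convention $\infty\cdot0=0$, define

$$g(z):=\min\Big\{\sum_{i,j}\gamma_{ij}W_{ij}\ \Big|\ W\text{ is a plan with margin }z\Big\},$$

$$\mathcal N:=\big\{\theta\in\mathbb R^k\ \big|\ \exists\,\alpha\in\mathbb R^k:\ \Delta_{ij}:=\gamma_{ij}+\theta_i+\alpha_i-\alpha_j\ge0\ \ \forall\,i,j\big\}.$$

The terms in $\alpha$ cancel for a plan $W$ with margin $z$, so that

$$\sum_{i,j}\Delta_{ij}W_{ij}=\sum_{i,j}\gamma_{ij}W_{ij}+\theta^{\mathsf T}z.\tag{2}$$

**Lemma 4.4.** *If the coordinates of $\theta$ are independent with densities bounded by $\phi$, then for every fixed $\gamma$ and every $\beta>0$,*

$$\mathbb E\Big[\mathbb 1\{\theta\in\mathcal N\}\int_{[0,1]^k}e^{-\beta(g(z)+\theta^{\mathsf T}z)}\,dz\Big]\le\big(16\,\kappa(\beta)\big)^k.$$

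**Proof of Proposition 4.2:** The empty determinant equals one, so we may assume that $k:=|J|\ge1$. We use the standard facts on residual networks found in [1].

Condition on the coordinates of $\mu$ outside $J$. For each feasible pattern $a\in\{0,1\}^J$, choose a cheapest integer flow $y^a$ among those equal to $a$ on $J$. This choice does not depend on $\mu_J$, and one of these at most $2^k$ flows is optimal. It therefore suffices to fix $a$, take $y^*=y^a$, and bound by $(2^{12}\kappa(\beta))^k$ the expectation restricted to the event that $y^a$ is optimal.

In the residual network of $y^a$, each $i\in J$ contributes exactly one arc, which we also call $i$. Its capacity is one and its cost is $\theta_i:=(1-2a_i)\mu_i$. These costs are independent with densities bounded by $\phi$. By the choice of $y^a$, no residual cycle that avoids $J$ has negative cost. Let $\gamma_{ij}$ be the least cost of a residual path, possibly empty, that avoids $J$ and leads from the head of $i$ to the tail of $j$. Set $\gamma_{ij}=+\infty$ if there is no such path. The matrix $\gamma$ does not depend on $\theta$.

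Suppose that $y^a$ is optimal. Then there are node potentials whose increase along each residual arc is at most the cost of that arc. Taking $\alpha_i$ to be the potential of the tail of $i$ gives $\alpha_j\le\alpha_i+\theta_i+\gamma_{ij}$. Hence $\theta\in\mathcal N$.

For a feasible integer flow $y$, decompose $y-y^a$ into directed residual cycles, each carrying one unit. Set $\Pi_{ij}=1$ if $j$ is the next arc of $J$ after $i$ on one of these cycles, allowing $j=i$. Set $\Pi_{ij}=0$ otherwise. Each arc of $J$ lies on at most one cycle, so $\Pi$ is a $0/1$ plan with margin $z=(|y_i-a_i|)_{i\in J}$. Cycles that avoid $J$ have nonnegative cost, and each path joining consecutive arcs $i$ and $j$ costs at least $\gamma_{ij}$. By (2),

$$\ell(y)\ge\sum_{i,j}\gamma_{ij}\Pi_{ij}+\theta^{\mathsf T}z=\sum_{i,j}\Delta_{ij}\Pi_{ij}.$$

Now draw $y$ from $\nu$, and let $M:=\mathbb E_\nu[\Pi]$. Any $z'\in Z(M)$ lies in $[0,1]^k$ and is the margin of a plan $W\le M$. Since $\Delta\ge0$,

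$$g(z')+\theta^{\mathsf T}z'\le\sum_{i,j}\Delta_{ij}W_{ij}\le\sum_{i,j}\Delta_{ij}M_{ij}\le\ell(\nu).$$

We also have $v_i(y)=(1-2a_i)z_i$, so $\det V_J(\nu)=\det\mathbb E_\nu[zz^{\mathsf T}]$. Lemma 4.3 gives

$$e^{-\beta\ell(\nu)}\det V_J(\nu)\le256^ke^{-\beta\ell(\nu)}\operatorname{vol}Z(M)\le256^k\int_{[0,1]^k}e^{-\beta(g(z')+\theta^{\mathsf T}z')}\,dz'.$$

The right-hand side does not depend on $\nu$. By Lemma 4.4, its expectation over the event $\theta\in\mathcal N$ is at most $(2^{12}\kappa(\beta))^k$. □

### 4.3 Proof of Theorem 3.3

For each network function $f_t$, and for $s,\beta>0$, define

$$Y_t(s,\beta):=\max_\nu\big\{\ln\det(\mathbf I+s^{-2}V(\nu))-\beta\ell(\nu)\big\}.$$

Expanding the determinant in principal minors and applying Proposition 4.2 gives

$$\mathbb E\big[e^{Y_t(s,\beta)}\big]\le\sum_J\big(2^{13}\kappa(\beta)s^{-2}\big)^{|J|}\le\exp\big(2^{13}\kappa(\beta)s^{-2}d\big).\tag{3}$$

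Let $\Lambda:=\ln q$ for the first claim and $\Lambda:=\ln(2mq/\delta)$ for the second. Since $\operatorname{trace}V(\nu)\le d$, Lemma 4.1 always gives $G_{f_t}(\mu)\le\sigma d$. We may therefore assume that $\Lambda\le d$. Let $r$ be the largest integer in $\{0,\dots,m\}$ with $4^r\Lambda\le d$. Then

$$2^{-m}\le\phi\sigma,\qquad2^{-r}\le\phi\sigma+2\sqrt{\Lambda/d},\qquad2^r\Lambda\le\sqrt{d\Lambda}.\tag{4}$$

Every $\tau\ge0$ satisfies

$$\tau\le2^{-m}+2^{-r}\tau^2+3\sum_{i=-m}^{r-1}2^i\ln(1+4^{-i}\tau^2).\tag{5}$$

Indeed, the first two terms cover $\tau\le2^{-m}$ and $\tau\ge2^r$. If $2^i\le\tau<2^{i+1}$, the term of index $i$ suffices, because $3\ln2>2$.

Put $\beta_i:=1/(6m\sigma2^i)$. There are at most $2m$ indices $i$, so $3\sigma\sum_i2^i\beta_i\le1$. Sum (5) over the eigenvalues of $V(\nu)^{1/2}$, and use Lemma 4.1, the inequality $\ell(\nu)\ge0$, and (4). This yields

$$G_{f_t}(\mu)\le2\phi\sigma^2d+2\sigma\sqrt{d\Lambda}+3\sigma\sum_{i=-m}^{r-1}2^i\,Y_t(2^i,\beta_i).\tag{6}$$

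Since $\beta_i/\phi\le4^m$ and $1+m\ln4\le3m$, we have $\kappa(\beta_i)\le18m^2\phi\sigma2^i$. By (3),

$$\mathbb E\big[e^{Y_t(2^i,\beta_i)}\big]\le e^{b_i},\qquad b_i:=18\cdot2^{13}\,m^2\phi\sigma d\,2^{-i}.$$

Jensen's inequality now gives $\mathbb E[\max_tY_t(2^i,\beta_i)]\le b_i+\ln q$. Markov's inequality shows that, with probability at least $1-\delta$, we have $Y_t(2^i,\beta_i)\le b_i+\ln(2mq/\delta)$ for all $i$ and $t$.

The last term of (6), maximized over $t$, is thus bounded in expectation or with the stated probability by

$$3\sigma\sum_{i=-m}^{r-1}2^i(b_i+\Lambda)\le108\cdot2^{13}\,m^3\phi\sigma^2d+3\sigma\sqrt{d\Lambda}.$$

Both bounds follow because $108\cdot2^{13}+2<10^6$. Lemma 2.1 transfers them to the *VSM*. □

## 5 Application to Fleet Mix Optimization

In the model of [9, Section 5], an airline buys $x_k$ aircraft of type $k$ at unit cost $o_k$. It then observes the profit $\tilde p_i^k$ of operating flight $i$ with type $k$. It assigns one type to each of its $N$ flights, subject to flow balance for each type in a time-space network. We consider a periodic schedule without rentals or leases, and restrict the first stage to fleets that can fly it. Two cases of this model are network programs of order one.

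**Two types with given stationing.** Suppose that there are two types, and that the total number of aircraft at each airport at time zero is given. Flow balance then determines the total number $U_g$ of aircraft on every ground arc $g$. The aircraft of type 1 form an integer circulation with capacity $U_g$ on ground arcs and capacity one on flights. Conversely, the complement of any such circulation is a valid routing of type 2.

Give flight $i$ the cost $\xi_i:=\tilde p_i^2-\tilde p_i^1$. Split each time-zero node into an arc of cost $o_1-o_2$. The cost of the circulation then differs from the airline's net cost by a term that depends on no decision and cancels in the *VSM*. Here $d=N$.

**Any number of types with given rotations.** Suppose instead that the flights have been grouped into $R$ rotations, each flown by one aircraft. Let $-\xi_{jk}$ be the profit of rotation $j$ under type $k$, for $k=1,\dots,K$. The MVP is a transportation problem in which each unit that reaches type $k$ pays $o_k$. Here $d=RK$.

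**Corollary 5.1.** *In either case, suppose that the covariance matrix of $\xi$ is known to be at most $\sigma^2\mathbf I$, and that its mean satisfies Assumption 2.2 with $\phi\sigma\le1/2$. Then, with $m$ as in Theorem 3.3,*

$$\mathbb E[\mathrm{VSM}(\mu)]\le10^6\,m^3\phi\sigma^2d.$$

When profits are on the scale $d/\phi$, the relative gain from modeling is thus at most of order $(\phi\sigma)^2$, up to logarithms, however large the schedule. With three or more types assigned flight by flight, as in the numerical cases of [9], the recourse is a multicommodity flow. Corollary 5.1 does not cover that situation.

## 6 Conclusion

We asked how large the value of stochastic modeling is for typical mean costs under a covariance bound. For network programs of order one with unit-capacity uncertain arcs, its expectation is at most quadratic in the forecast error, up to logarithmic factors and uniformly in the network. For general linear programs it can remain linear in that error. The structure of the constraints can therefore decide whether accurate forecasts make a stochastic model unnecessary.

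Several questions remain. The correct power of the logarithm lies between one and three, and we do not know whether the term in $q$ is needed. Our count of spanning trees in Appendix B is specific to flows, so other totally unimodular programs would require another argument. Finally, the constants would have to be reduced considerably before the bound could serve as a numerical certificate.

## A Proof of Lemma 4.3

We prove the inequality for every plan $M$ with positive entries such that $M\ge\mathbb E[\Pi]$. This suffices, because the compact sets $Z(\mathbb E[\Pi]+\epsilon\mathbf 1\mathbf 1^{\mathsf T})$ decrease to $Z(\mathbb E[\Pi])$ as $\epsilon\downarrow0$.

**Step 1: a lower bound on the volume.** For a $k\times k$ matrix $W$, put

$$\partial W:=\big(W\mathbf 1,\ (W\mathbf 1-W^{\mathsf T}\mathbf 1)'\big)\in\mathbb R^k\times\mathbb R^{k-1},$$

where the prime deletes the last coordinate. Write $\partial W=\sum_{i,j}W_{ij}a_{ij}$.

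Consider the complete bipartite graph with arcs $i^+\to j^-$, and delete the row of $k^-$ from its incidence matrix. Adding row $i^+$ to row $i^-$, for each $i<k$, produces the matrix with columns $a_{ij}$. Its maximal minors therefore lie in $\{0,\pm1\}$. So do the maximal minors of its last $k-1$ rows, which form a reduced incidence matrix of a directed graph.

Let $L:=\sum_{i,j}M_{ij}a_{ij}a_{ij}^{\mathsf T}\succ0$, and let $L_{22}$ be its lower $(k-1)\times(k-1)$ diagonal block. The volume of a zonotope is the sum of the absolute maximal minors of its generators. Together with the Cauchy–Binet formula, this shows that

$$\mathcal Z:=\{\partial W\mid0\le W\le M\}$$

has volume $\det L$, and that its projection on $\mathbb R^{k-1}$ has volume $\det L_{22}$.

The set $\mathcal Z$ is symmetric about $\partial M/2$, which lies in $\mathbb R^k\times\{0\}$ because $M$ is a plan. By the Brunn–Minkowski inequality, the central section $Z(M)\times\{0\}$ has the largest volume among the sections parallel to it. Fubini's theorem gives

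$$\det L\le\operatorname{vol}Z(M)\cdot\det L_{22}.$$

Next let $R:=\mathbb E[\partial\Pi\,(\partial\Pi)^{\mathsf T}]$. Since $\partial\Pi=(z,0)$, the only nonzero block of $R$ is $\mathbb E[zz^{\mathsf T}]$. The Schur complement of $L_{22}$ in $L$ is positive definite, so

$$\det(L+R)\ge\det L_{22}\cdot\det\mathbb E[zz^{\mathsf T}].$$

It remains to prove that

$$\det(L+R)\le256^k\det L.\tag{7}$$

**Step 2: comparison of the determinants.** Let $n:=2k$. After undoing the row operations, $L$ and $R$ represent the quadratic forms

$$\mathcal L(p):=\sum_{i,j}M_{ij}\big(p(i^+)-p(j^-)\big)^2,\qquad\mathcal R(p):=\mathbb E\Big[\Big(\sum_{i,j}\Pi_{ij}\big(p(i^+)-p(j^-)\big)\Big)^2\Big].$$

These forms act on functions $p$ on the $n$ nodes, modulo constants. The ratio $\det(L+R)/\det L$ can be computed in any basis of this space.

Since $\Pi$ is a matching, at most $|\operatorname{supp}p|$ terms of the sum in $\mathcal R(p)$ are nonzero. Cauchy–Schwarz and $\mathbb E[\Pi]\le M$ then give

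$$\mathcal R(p)\le|\operatorname{supp}p|\cdot\mathcal L(p).\tag{8}$$

Order the nodes as $w_1,\dots,w_n$, and consider the random walk on the undirected bipartite graph with conductances $M_{ij}$. For $2\le s\le n$, let $p_s(w)$ be the probability that the walk started at $w$ first meets $\{w_1,\dots,w_s\}$ at $w_s$. The function $p_s$ is harmonic outside this set, and $p_{s'}$ vanishes on this set for $s'>s$. Hence the $p_s$ are orthogonal with respect to $\mathcal L$.

Put $\bar p_s:=\max(0,2p_s-1)$ and $n_s:=|\operatorname{supp}\bar p_s|$. Then $\mathcal L(\bar p_s)\le4\mathcal L(p_s)$. Both $p_s$ and $\bar p_s$ equal one at $w_s$ and zero at all earlier nodes. The families $(p_s)$ and $(\bar p_s)$ are therefore bases related by a triangular matrix of determinant one. Hadamard's inequality in the basis $(\bar p_s)$, combined with (8), gives

$$\frac{\det(L+R)}{\det L}\le\prod_{s=2}^n\frac{\mathcal L(\bar p_s)+\mathcal R(\bar p_s)}{\mathcal L(p_s)}\le4^n\prod_{s=2}^n(1+n_s).$$

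Finally, choose the order uniformly at random. Given the set $\{w_1,\dots,w_s\}$, the node $w_s$ is uniform in it. From any starting node, at most one member of this set is met first with probability greater than $1/2$. The expectation of $n_s$ is thus at most $n/s$. By concavity of the logarithm, some order satisfies

$$\prod_{s=2}^n(1+n_s)\le\prod_{s=1}^n\Big(1+\frac ns\Big)=\binom{2n}n\le4^n.$$

Since $16^n=256^k$, this proves (7). □

## B Proof of Lemma 4.4

We begin with an elementary comparison.

**Lemma B.1.** *Let $\theta\in\mathbb R^k$ have independent coordinates with densities bounded by $\phi$. Let $u=U\theta+u_0$, where $U$ is a nonsingular integer matrix. Suppose that each $\psi_i:\mathbb R\to[0,1]$ vanishes on $(-\infty,0)$ and is nonincreasing on $[0,\infty)$. Then*

$$\mathbb E\Big[\prod_i\psi_i(u_i)\Big]\le\prod_i\phi\int_0^{1/\phi}\psi_i(s)\,ds.$$

**Proof:** By integrating over level sets, we may assume that $\psi_i$ is the indicator of an interval with endpoints $0$ and $a_i\in[0,\infty]$. The right-hand side is then $\prod_{i\in I}\phi a_i$, where $I:=\{i\mid\phi a_i<1\}$.

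The rows of $U$ indexed by $I$ contain a nonsingular $|I|\times|I|$ submatrix. Its determinant is at least one in absolute value. Conditionally on the coordinates of $\theta$ outside the columns of this submatrix, $u_I$ has density at most $\phi^{|I|}$. The claim follows. □

We now turn to Lemma 4.4. We may assume that $\gamma$ is finite. Indeed, replacing $\gamma_{ij}$ by $\min(\gamma_{ij},b)$ can only decrease $g$, and each $\theta\in\mathcal N$ belongs to the new set $\mathcal N$ for all large $b$. The general case then follows from Fatou's lemma.

We use the following known fact about transportation problems. There is a family $\mathcal T$ of $\binom{2k-2}{k-1}\le4^k$ spanning trees of the complete bipartite graph, depending only on $\gamma$, such that for all nonnegative row and column sums with equal totals, some $T\in\mathcal T$ supports an optimal solution. To obtain it, refine the regular subdivision that $\gamma$ induces on the product of two $(k-1)$-simplices into a triangulation. Every triangulation of this product has $\binom{2k-2}{k-1}$ maximal simplices, and they correspond to spanning trees. See [12, Section 6.2], and [3] for the dual statement.

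For $T\in\mathcal T$ and $z\in\mathbb R^k$, there is a unique real matrix supported on $T$ whose row and column sums equal $z$. Write its entries as $A_Tz$. Column $i$ of $A_T$ is the signed indicator of the path in $T$ from $i^+$ to $i^-$. Thus $A_T$ is a network matrix, and it is totally unimodular [17, Section 19.3]. It has $2k-1$ rows and rank $k$.

Let $\theta\in\mathcal N$, with associated matrix $\Delta\ge0$. Identity (2) also holds for signed matrices with equal row and column sums. Writing $\gamma_T$ and $\Delta_T$ for the entries on $T$, we obtain

$$\theta+A_T^{\mathsf T}\gamma_T=A_T^{\mathsf T}\Delta_T.$$

The left-hand side therefore lies in the cone generated by the rows of $A_T$. By Carathéodory's theorem, there are $k$ linearly independent rows, forming a matrix $B$, such that

$$u:=B^{-\mathsf T}\big(\theta+A_T^{\mathsf T}\gamma_T\big)\ge0.$$

Given $z\in[0,1]^k$, choose $T\in\mathcal T$ supporting an optimal plan with margin $z$, and then choose $B$ as above. We have $w:=Bz\ge0$ and

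$$g(z)+\theta^{\mathsf T}z=\big(\theta+A_T^{\mathsf T}\gamma_T\big)^{\mathsf T}z=u^{\mathsf T}w.$$

Consequently,

$$\mathbb 1\{\theta\in\mathcal N\}\,e^{-\beta(g(z)+\theta^{\mathsf T}z)}\le\sum_{(T,B)}\ \prod_{i=1}^k\mathbb 1\{u_i\ge0,\ w_i\ge0\}\,e^{-\beta u_iw_i}.\tag{9}$$

The sum runs over all $T\in\mathcal T$ and all sets of $k$ independent rows of $A_T$, so it has at most $16^k$ terms. In each term, $u$ is a fixed affine function of $\theta$ and $w$ is a fixed linear function of $z$. By total unimodularity, $B$ and $B^{-\mathsf T}$ are both nonsingular integer matrices.

Fix one term of (9). By Lemma B.1, its expectation over $\theta$ is at most $\prod_i\chi(w_i)$, where

$$\chi(w):=\mathbb 1\{w\ge0\}\min\Big\{1,\frac\phi{\beta w}\Big\},\qquad\chi(0):=1.$$

Apply Lemma B.1 again, now to $z$ uniform on $[0,1]^k$, whose coordinates have densities bounded by one. This gives

$$\int_{[0,1]^k}\prod_i\chi(w_i)\,dz\le\Big(\int_0^1\chi(w)\,dw\Big)^k\le\kappa(\beta)^k.$$

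Summing over the terms of (9) proves the lemma. □
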